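# A universal landscape modification for sampling and stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A landscape modification replaces an energy $H$ by $\phi(H)$, with $\phi$ non-decreasing, in order to speed up a local sampler. We prove that one modification, the $1/k$ ensemble of Hesselbo and Stinchcombe, is nearly optimal for every $H$, even against methods that use many landscapes and many particles. Suppose all densities are at most $2^J$; on $\{0,1\}^d$ one may take $J=d$. A single Metropolis chain with restarts on this landscape then has asymptotic variance at most $4(J+1)$ times the cost-normalized variance of any fixed modification, any simulated or parallel tempering scheme, and any sequential Monte Carlo sampler with multinomial resampling. This holds for every bounded observable and for the free energy, and the order $J$ is optimal. We then give an algorithm that learns a substitute for this landscape by comparing energy values. With no mixing or regularity assumption, it samples in time polynomial in $J$ and in the cost of the best such free energy estimator, or of the best annealing schedule that stays warm. Without warmness, no algorithm has such a guarantee.

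## 1 Introduction

Let $H$ be a possibly non-convex function, and let $\mu$ be a reference probability measure that is easy to sample. We study how to sample from the Gibbs distribution $\pi_\beta\propto e^{-\beta H}\mu$ and estimate its normalizing constant. For large $\beta$, a sample is an approximate global minimizer of $H$. Local algorithms such as Langevin Monte Carlo (LMC) and the Metropolis algorithm can need time exponential in $\beta$ to cross the barriers of $H$.

One remedy is to run the algorithm on a transformed energy $\phi(H)$ (Fang et al., 1997; Catoni, 1998). For LMC, Choi and Wang (2023) propose
$$\phi'(y)=\frac{\beta}{1+\beta f(y-c)},\tag{1.1}$$
where $f$ is non-decreasing and the threshold $c$ lies between the two lowest local minimum values. Their work raises two questions: which $\phi$ is best, and how can it be found without knowing the minima? We use none of their estimates. Their modified density decays like $1/H$, so it is not Lebesgue integrable on $\mathbb R^d$ when $d\ge2$ and $\nabla H$ is Lipschitz. This is one reason to work relative to a probability measure.

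A second remedy uses many landscapes, through annealing, tempering or sequential Monte Carlo (SMC). Polynomial guarantees are known for SMC (Paulin et al., 2019; Han et al., 2025), tempering (Son, 2026; Rudzis, 2026) and annealing (Guo et al., 2025; He et al., 2026). These concern specified schedules, under hypotheses on the wells or on the path of distributions. A third question is whether one fixed landscape can compete with the best of these methods.

The closest earlier work is Hesselbo and Stinchcombe (1995). They introduced the landscape used here and observed that it dominates every monotone ensemble pointwise, up to a logarithmic factor. Passing from pointwise domination to a comparison of two reversible chains is a standard argument (Peskun, 1973; Franks and Vihola, 2020). Madras and Piccioni (1999) compared simulated tempering with sampling from a mixture, and Chak et al. (2023) studied optimal biasing potentials for Langevin dynamics.

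Our learning algorithm borrows quantile thresholds from nested sampling (Skilling, 2006; Brewer et al., 2011) and regeneration at the hottest level from Geyer and Thompson (1995). For the related Wang–Landau algorithm, Fort et al. (2015) prove convergence under a uniform minorization of the proposal. We know of no earlier general comparison between a single chain and all SMC samplers, and of no finite-time guarantee against all warm schedules of modifications.

### 1.1 Our contributions

For an integer $J\ge1$, define
$$V(x):=\mu\big(H\le H(x)\big),\qquad W_*(x):=\min\{1/V(x),\,2^J\}.\tag{1.2}$$
We call $W_*$ the *rank landscape*. Above the cutoff, its modified energy is $\ln V$. It does not depend on the temperature or on the minimum value of $H$.

- **One landscape is enough.** A single chain on $W_*$ is within a factor $4(J+1)$ of every fixed modification, tempering scheme and SMC sampler built from the same proposal. The competitor may be tuned with full knowledge of $H$ and of the observable (Theorem 3.1).
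- **A substitute can be learned.** Algorithm 1 needs no energy bins, temperature ladder or spectral gap. Its cost is polynomial in $J$ and in a resistance that every successful competitor keeps small (Theorem 3.2 and Proposition 3.3).
- **Langevin dynamics.** On the torus, the algorithm runs in polynomial time whenever *some* curve of Lipschitz modifications from $\mu$ to $\pi_\beta$ has polynomial Wasserstein length. The curve need not be known (Corollary 3.4).
- **Limits.** The factor $J$ and the warmness condition are necessary. Every schedule built from (1.1) can be exponentially worse than the rank landscape (Proposition 3.5).

## 2 Preliminaries

The following is our only standing assumption.

**Assumption 2.1.** The space $\Omega$ is Polish, $H:\Omega\to\mathbb R$ is measurable, and exact samples from $\mu$ are available. The proposal kernel $Q$ is $\mu$-reversible and positive semidefinite on $L^2(\mu)$.

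Lazy reversible kernels and Gaussian random walks on a torus are positive semidefinite. Irreducibility is not required.

**Definition 2.2 (Landscapes).** A *weight* is a bounded positive function $W=e^{-\phi(H)}$ with $\phi$ non-decreasing. Its Metropolis kernel $P_W$ proposes $y\sim Q(x,\cdot)$ and accepts with probability $\min\{1,W(y)/W(x)\}$. The Dirichlet form of $P_W$ in $L^2(W\mu)$ is
$$\mathcal E_W(g)=\frac12\iint (g(x)-g(y))^2\min\{W(x),W(y)\}\,\mu(dx)Q(x,dy).$$
A *landscape* is a weight $w$ with $\mu(w)=1$ and $w\le2^J$. We write $\pi_w=w\mu$.

On a finite space with $2^J\ge1/\min_x\mu(x)$, the bound $w\le 2^J$ is automatic.

A *target* is a measure $\nu=w\mu$, where $w=e^{-\phi(H)}/Z$ is a landscape and $\phi$ is known. We estimate one of
$$\theta(\mu)=\frac{\mu(e^{-\phi(H)}f)}{\mu(e^{-\phi(H)})}=\nu(f),\qquad \theta(\mu)=\ln\mu(e^{-\phi(H)})=\ln Z,\tag{2.1}$$
where from now on $f$ denotes a bounded observable. We next define the competitors.

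**Definition 2.3 (Tempering scheme).** The state consists of a label $a$ in a finite set and replicas $x_1,\dots,x_r$. Each pair $(a,j)$ has a landscape $w_{a,j}\propto e^{-\phi_{a,j}(H)}$. The chain is stationary with law
$$\Pi_\mu(a,dx)\propto\prod_j e^{-\phi_{a,j}(H(x_j))}\mu(dx_j).$$
An iteration has two parts.

1. Each replica $j$ independently makes $k_{a,j}$ steps of $P_{w_{a,j}}$. If $w_{a,j}=1$, it may instead be redrawn from $\mu$, which counts as one step.
2. The label is changed and the replicas are permuted, by any Markov rule that preserves $\Pi_\mu$.

The cost $\kappa$ is the mean number of steps per iteration.

An estimator is a $C^1$ function $\Phi$ of the time average of a vector statistic $A\in L^2(\Pi_\mu)$. We require it to be *consistent*: $\Phi(\Pi_{\mu'}(A))=\theta(\mu')$ for every probability measure $\mu'\propto e^g\mu$ with $g$ bounded. Its asymptotic variance is $\sigma^2=\limsup_n n^{-1}\operatorname{Var}\sum_{t<n}F_t$, where $F_t$ is the value at time $t$ of $F=\nabla\Phi(\Pi_\mu(A))\cdot A$.

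This covers a single modified chain, simulated tempering, parallel tempering, and their non-reversible versions. Plain averages, self-normalized reweighting and products of such ratios are consistent. The condition prevents a competitor from writing the answer into $\Phi$.

**Definition 2.4 (SMC sampler).** Take landscapes $w_0=1,w_1,\dots,w_T=w$ with bounded ratios $w_t/w_{t-1}$, and draw a population from $\mu$. At stage $t$, weight by $w_t/w_{t-1}$, resample multinomially, and move each particle by $P_{w_t}^{k_t}$. Estimate $\nu(f)$ by the final average and $Z$ by the product of the mean unnormalized weights. The cost per particle is $\kappa=1+\sum_tk_t$.

We use the following standard formula (Del Moral, 2004, Section 9.4; Chopin, 2004).

**Proposition 2.5.** As the population grows, the SMC estimator of $\theta$ has asymptotic variance
$$\sigma^2=\sum_{t=0}^T\operatorname{Var}_{\pi_{w_t}}(h_t),\qquad h_{t-1}=\frac{w_t}{w_{t-1}}P_{w_t}^{k_t}h_t .$$
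Here $h_T=f-\nu(f)$ if $\theta=\nu(f)$, and $h_T=1$ if $\theta=\ln Z$.

For both kinds of competitor, the *inefficiency* is $\mathcal I=\kappa\sigma^2$. Asymptotically, reaching variance $\epsilon^2$ takes $\mathcal I/\epsilon^2$ steps.

## 3 Main results

For a weight $W\ge1$, consider the chain
$$\bar P_W(x,\cdot)=\frac12P_W(x,\cdot)+\frac1{2W(x)}\,\mu+\frac12\Big(1-\frac1{W(x)}\Big)\delta_x .\tag{3.1}$$
It is reversible with respect to $W\mu$, and each step evaluates $H$ at most once. The middle term is a *restart*. An *excursion* starts from $\mu$ and consists of the states visited before the next restart.

### 3.1 Notations

- $\mathcal D_W(u)=\mathcal E_W(u)+\mu(u^2)$, and $\mathcal D_*=\mathcal D_{W_*}$.
- For $\eta\ge0$, the *resistance* $\mathcal R_\eta(\nu)$ is the least $\mathcal R$ such that
$$\nu(u)\le\eta+\sqrt{\mathcal R\,\mathcal D_*(u)}\quad\text{for all measurable }u:\Omega\to[0,1].\tag{3.2}$$
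- $K\le\infty$ is the number of values taken by $H$.
- $D_{TV}$ is total variation distance, and $\langle\cdot,\cdot\rangle_W$ is the inner product of $L^2(W\mu)$.

Condition (3.2) only asks that most of $\nu$ be connected to $\mu$. It allows arbitrarily bad bottlenecks elsewhere.

### 3.2 Near-optimal variance of the rank landscape

Run (3.1) with $W=W_*$. Estimate $\theta$ by replacing $\mu$ in (2.1) with the probability measure proportional to $\sum_{t<n}\delta_{X_t}/W_*(X_t)$. Let $\mathcal I_*$ be the asymptotic variance of this estimator.

**Theorem 3.1.** Under Assumption 2.1, for every target and either quantity in (2.1),
$$\mathcal I_*\le4(J+1)\,\mathcal I,$$
where $\mathcal I$ is the inefficiency of any tempering scheme or SMC sampler for the same quantity.

The proof is in Appendix A.2. The chain is the same for all targets and observables.

**Remark.** For a given SMC sampler, the static weight $W=1+\sum_tk_tw_t$ achieves asymptotic variance at most $4\mathcal I$. Thus a population and a changing landscape together gain at most a factor four over a single chain. The factor $J+1$ pays for matching all schedules at once.

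### 3.3 Finite-time sampling and optimization without tuning

Theorem 3.1 is asymptotic and uses the unknown function $V$. The next algorithm addresses both points. An *$L$-excursion* is an excursion cut after its first $L$ states.

**Algorithm 1.** The inputs are integers $J,L\ge1$ and $\delta\in(0,1)$. Set
$$N=\big\lceil L\ln\big(2^{J+2}(J+1)(2L+1)/\delta\big)\big\rceil,\qquad j=0,\qquad c_0=+\infty,\qquad \widehat W=1,$$
and repeat the following round.

1. Let $W(x)=\max\{2^i:0\le i\le j,\ H(x)<c_i\}$, and call $\{W=2^i\}$ *band $i$*. Run $N$ independent $L$-excursions of $\bar P_W$ in succession. Interrupt as soon as some band has received $16N$ visits. We then say that this band *overflows*.
2. Suppose band $i$ overflows. If $i=0$, or if $c_i$ has already been lowered $2L$ times, return $\widehat W$. Otherwise lower $c_i$ to the $8N$-th smallest of the $16N$ energies recorded in that band.
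3. If no band overflows, set $\widehat W=W$. If $j=J$, return $\widehat W$. Otherwise set $c_{j+1}=c_j$ and increase $j$ by one.

To use the output, run $n$ new $L$-excursions of $\bar P_{\widehat W}$ and put
$$\hat\mu=\frac1{2n}\sum_{\text{visits }Y}\frac{\delta_Y}{\widehat W(Y)} .$$
Draw $\widehat X$ from the probability measure proportional to $e^{-\phi(H)}\hat\mu$.

**Theorem 3.2.** Under Assumption 2.1, Algorithm 1 evaluates $H$ at most
$$16N(J+1)^2\big(1+\min\{K,2L\}\big)$$
times. With probability at least $1-\delta$, its output has the following properties. An $L$-excursion has mean length at most $32(J+1)$. For every target $\nu$, every $\eta\ge0$, every $n\ge1$ and every measurable $f:\Omega\to[0,1]$, conditionally on $\widehat W$,
$$\mathbb E\left|\frac{\hat\mu(e^{-\phi(H)}f)}{Z}-\nu(f)\right|\le\Delta,\qquad D_{TV}(\operatorname{Law}\widehat X,\nu)\le2\Delta,$$
where
$$\Delta=2\eta+32\sqrt{\frac{(J+1)\mathcal R_\eta(\nu)}L}+\sqrt{\frac Ln}.$$

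The proof is in Appendix A.3. Taking $f=1$ estimates $Z$ in relative error. For $\nu=\pi_\beta$ and $H^*=\inf H$, we have $w\le2^Je^{-\beta(H-H^*)}$, so
$$\mathbb P\big(H(\widehat X)>H^*+a\big)\le2\Delta+2^Je^{-\beta a}.$$

Given $\mathcal R\ge\max\{1,\mathcal R_\eta(\nu)\}$, we obtain $\Delta\le2\eta+\epsilon$ with $L=O(J\mathcal R/\epsilon^2)$ and $n=O(L/\epsilon^2)$. Up to logarithmic factors, learning then costs
$$O\big(J^4\mathcal R\,\epsilon^{-2}\min\{K,\,J\mathcal R\,\epsilon^{-2}\}\big)$$
evaluations, once. Each output costs a further $O(J^2\mathcal R\,\epsilon^{-4})$ on average.

The next result turns these bounds into comparisons with other methods.

**Proposition 3.3.**

(a) If a tempering scheme or SMC sampler estimates $\ln Z$ with inefficiency $\mathcal I$, then $\mathcal R_0(\nu)\le1+\mathcal I$.

(b) Consider annealing along arbitrary landscapes, with $\rho_0=\mu$ and $\rho_t=\rho_{t-1}P_{w_t}^{k_t}$ for $1\le t\le T$. Put $h_t=d\rho_{t-1}/d\pi_{w_t}$ and $\kappa=1+\sum_tk_t$. If $R\ge1$ and
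$$D_{TV}(\rho_T,\nu)+\sum_{t=1}^T\pi_{w_t}\big((h_t-R)_+\big)\le\eta,\tag{3.3}$$
then $\mathcal R_\eta(\nu)\le R(T+1)\kappa$.

We say that a schedule satisfying (3.3) *stays warm*. Since $(h-R)_+\le h^2/(4R)$, polynomial bounds on the intermediate $\chi^2$ divergences make the sum in (3.3) small for a polynomial $R$. The intermediate laws need not be close to equilibrium.

### 3.4 Consequences for Langevin Monte Carlo

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $\mu$ uniform. Let $H$ be $\ell$-Lipschitz, with $\beta\ell\ge1$. Take the Gaussian proposal with covariance $s^2I$, and set
$$s=\frac1{\beta\ell\sqrt d},\qquad J=1+\lceil d\log_2(1/s)\rceil .$$
Let $\mathcal M_\beta$ be the set of probability measures proportional to $e^{-\phi(H)}\mu$, with $\phi$ non-decreasing and $\beta$-Lipschitz. It contains every modification (1.1).

**Corollary 3.4.** We have $\mathcal R_0(\pi_\beta)\le16(1+\mathcal L\beta\ell\sqrt d)^2$ in each of the following cases.

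(a) Some continuous curve in $\mathcal M_\beta$ joins $\mu$ to $\pi_\beta$ and has length $\mathcal L$ in the 2-Wasserstein metric.

(b) Some $\pi\in\mathcal M_\beta$ has Poincaré constant $C_{PI}$ and satisfies $\mu\le R\pi$ and $\pi_\beta\le R\pi$. Here $\mathcal L=2\sqrt{RC_{PI}}$.

Hence $\pi_\beta$ can be sampled to accuracy $\epsilon$ with a number of evaluations of $H$ polynomial in $d$, $\beta\ell$, $\mathcal L$ and $1/\epsilon$.

Guo et al. (2025) bound the cost of annealed LMC in terms of the Wasserstein action of a prescribed curve. Part (a) only requires a good curve to exist, and it uses no gradients.

### 3.5 Sharpness and limitations

**Proposition 3.5.**

(a) For every $J$ there is an instance $(\Omega,\mu,Q,H)$ with the following property. For every weight $W\ge1$, there are a target and an observable for which (3.1) has asymptotic variance at least $(J+1)/9$, while a single modified chain has inefficiency $1$.

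(b) For every $m\ge1$ there is an instance with $J=3m+1$ and a Gibbs target for which estimating $\ln Z$ has $\mathcal I_*=O(m^2)$. Every tempering scheme or SMC sampler whose functions $\phi$ are all concave has $\mathcal I\ge2^{m/2}/4$. This includes all temperatures and all modifications (1.1).

(c) For every $m\ge1$ and $\epsilon\in(0,1/2)$, there are $2^m$ Gibbs targets on a common $(\Omega,\mu,Q)$, with $J=O(m\ln(m/\epsilon))$, such that the following holds. Each target is reached within total variation $\epsilon$, in $\operatorname{poly}(m/\epsilon)$ steps, by some modified Metropolis chain started from $\mu$. Any algorithm that samples all of them within $1/4$ needs at least $2^{m-1}-1$ evaluations of $H$ in the worst case.

Part (b) models a first-order phase transition, a known obstacle to tempering (Bhatnagar and Randall, 2004). Part (c) shows that warmness cannot be removed from Proposition 3.3(b), even by changing the algorithm.

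Two limitations remain. When $K$ is large, our learning cost is quadratic in the resistance, and we do not know whether this is necessary. Also, the finite-time comparisons concern methods that connect $\nu$ to $\mu$. A chain that mixes at the target temperature without providing such a connection is covered only by Theorem 3.1.

## Appendix A. Proofs of the main results

### A.1 Domination and positivity

Part (i) below is the observation of Hesselbo and Stinchcombe. The positivity argument in part (ii) follows Baxendale (2005).

**Lemma A.1.**

(i) Every landscape satisfies $w\le W_*$, and hence $\mathcal E_w\le\mathcal E_{W_*}$. Moreover $\mu(W_*)\le J+1$.

(ii) Every $P_W$ is positive semidefinite. For a landscape $w$ and an integer $k\ge0$,
$$\langle g,(I-P_w^k)g\rangle_w\le k\mathcal E_w(g),\qquad \langle h,(I-P_w^k)g\rangle_w^2\le k\,\mathcal E_w(g)\operatorname{Var}_{\pi_w}(h).$$

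*Proof.* (i) Monotonicity gives $1\ge\int_{H\le H(x)}w\,d\mu\ge w(x)V(x)$. Since $\mu(V<v)\le v$,
$$\mu(W_*)=1+\int_1^{2^J}\mu(V<1/t)\,dt\le1+J\ln2 .$$

(ii) Rejected moves contribute a non-negative term to $\langle g,P_Wg\rangle_W$. Accepted moves contribute
$$\int_0^\infty\big\langle g1_{W>t},\,Q(g1_{W>t})\big\rangle_{L^2(\mu)}\,dt\ge0 .$$
So the spectrum lies in $[0,1]$, where $0\le1-\lambda^k\le\min\{1,k(1-\lambda)\}$. This gives the first inequality. For the second, center $h$ and apply Cauchy–Schwarz to the form of $I-P_w^k$. ∎

### A.2 Proof of the variance comparison

Put $\psi=w(f-\nu(f))$ if $\theta=\nu(f)$, and $\psi=w-1$ if $\theta=\ln Z$. In both cases $\psi$ is bounded and $\mu(\psi)=0$. For bounded $g$ and $\mu_s\propto e^{sg}\mu$,
$$\frac d{ds}\theta(\mu_s)\Big|_{s=0}=\mu(\psi g).\tag{A.1}$$
The main step is a Cramér–Rao type inequality that both kinds of competitor obey.

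**Lemma A.2.** Consider a tempering scheme or SMC sampler with finite inefficiency $\mathcal I$. For every bounded $g$,
$$\mu(\psi g)^2\le\mathcal I\,\mathcal S(g),\qquad \mathcal S(g)=\max\Big\{\operatorname{Var}_\mu(g),\ \max_{w'}\mathcal E_{w'}(g)\Big\},$$
where $w'$ ranges over the landscapes that the competitor uses.

*Proof for SMC.* The recursion in Proposition 2.5 gives
$$\pi_{w_t}(h_tg)-\pi_{w_{t-1}}(h_{t-1}g)=\langle h_t,(I-P_{w_t}^{k_t})g\rangle_{w_t}.$$
Taking $g=1$ shows that $\mu(h_0)=\nu(h_T)$. In both cases $\psi=wh_T-\nu(h_T)$. Summing over $t$ therefore yields
$$\mu(\psi g)=\operatorname{Cov}_\mu(h_0,g)+\sum_{t=1}^T\langle h_t,(I-P_{w_t}^{k_t})g\rangle_{w_t}.$$
By Lemma A.1(ii) and Cauchy–Schwarz,
$$\mu(\psi g)^2\le\sigma^2\Big(\operatorname{Var}_\mu(g)+\sum_tk_t\mathcal E_{w_t}(g)\Big)\le\sigma^2\kappa\,\mathcal S(g).\tag{A.2}$$

*Proof for tempering schemes.* Work in $L^2(\Pi_\mu)$, center $F$, and let $G=\sum_jg(x_j)$. Since $\Pi_{\mu_s}\propto e^{sG}\Pi_\mu$, differentiating the consistency identity and using (A.1) gives
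$$\langle F,G\rangle=\mu(\psi g).$$

Write the transition operator as $P=MS$, where $M$ moves the replicas and $S$ relabels and permutes them. The operator $M$ is self-adjoint with spectrum in $[0,1]$. The replicas are independent given the label, so Lemma A.1(ii) gives
$$\langle G,(I-M)G\rangle\le\kappa\,\mathcal S(g).$$
The operator $S$ is a contraction. It preserves $\Pi_\mu$ and never changes the value of $G$, so $\langle SU,G\rangle=\langle U,G\rangle$ for all $U$.

For $0<\lambda<1$, let $U=\sum_{k\ge0}\lambda^kP^kF$, so that $F=U-\lambda PU$. Define
$$\sigma_\lambda^2:=2\langle F,U\rangle-\|F\|^2=\|U\|^2-\lambda^2\|PU\|^2 .$$
Expanding in autocovariances shows that
$$\sigma_\lambda^2=(1-\lambda)^2\sum_{n\ge1}\lambda^{n-1}\operatorname{Var}\sum_{t<n}F_t,$$
and hence $\limsup_{\lambda\uparrow1}\sigma_\lambda^2\le\sigma^2$.

Since $M^2\le M$,
$$\langle SU,(I-M)SU\rangle\le\|SU\|^2-\|PU\|^2\le\sigma_\lambda^2 .$$
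Also $(1-\lambda)\|PU\|^2\le\sigma_\lambda^2$. Therefore
$$|\langle F,G\rangle|=\big|\langle(I-M)SU,G\rangle+(1-\lambda)\langle PU,G\rangle\big|\le\sigma_\lambda\Big(\sqrt{\kappa\,\mathcal S(g)}+\sqrt{1-\lambda}\,\|G\|\Big).$$
Let $\lambda\uparrow1$. ∎

*Proof of Theorem 3.1.* Let $W\ge1$ be any weight, and put $m=\mu(W)$ and $\pi=W\mu/m$. The restarts make $\bar P_W$ uniformly ergodic. By the delta method, the estimator has the same asymptotic variance as the time average of the centered function $F=m\psi/W$.

The Dirichlet form of $\bar P_W$ in $L^2(\pi)$ is $(\mathcal E_W(g)+\operatorname{Var}_\mu(g))/(2m)$. The asymptotic variance is thus
$$2\langle F,(I-\bar P_W)^{-1}F\rangle_{L^2(\pi)}-\pi(F^2)\le4m\sup_g\frac{\mu(\psi g)^2}{\mathcal E_W(g)+\operatorname{Var}_\mu(g)},\tag{A.3}$$
where the supremum may be restricted to bounded $g$.

For $W=W_*$, Lemma A.1(i) shows that $m\le J+1$ and that the denominator is at least $\mathcal S(g)$. Lemma A.2 completes the proof. ∎

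For the remark after Theorem 3.1, take $W=1+\sum_tk_tw_t$. Then $m=\kappa$ and $\mathcal E_W\ge\sum_tk_t\mathcal E_{w_t}$, so (A.2) and (A.3) give the bound $4\kappa\sigma^2$.

### A.3 Proof of the finite-time guarantee

We first compute how much of the space short excursions cover.

**Lemma A.3.** Let $W\ge1$ be a weight, and let $\zeta$ be the number of states in an excursion $Y_0,Y_1,\dots$ of $\bar P_W$. Put $u(x)=\mathbb P(\zeta>L\mid Y_0=x)$. For measurable $g\ge0$,
$$\mathbb E\sum_{k<\zeta\wedge L}g(Y_k)=2\mu\big((1-u)Wg\big),\qquad \mathcal D_W(u)\le\frac{\mathbb E[\zeta\wedge L]}L .\tag{A.4}$$

*Proof.* The chain killed at its first restart has kernel $\tilde P=\frac12P_W+\frac12(1-1/W)I$. This operator is self-adjoint in $L^2(W\mu)$, with $(I-\tilde P)1=1/(2W)$ and $u=\tilde P^L1$. Hence
$$\sum_{k<L}\mu(\tilde P^kg)=2\sum_{k<L}\langle(I-\tilde P)1,\tilde P^kg\rangle_W=2\langle1-u,g\rangle_W .$$
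Similarly,
$$\mathcal D_W(u)=2\langle u,(I-\tilde P)u\rangle_W=2\langle(I-\tilde P)1,\tilde P^{2L}1\rangle_W=\mathbb P(\zeta>2L).$$
The last probability is at most $\mathbb E[\zeta\wedge L]/L$. ∎

Call a round *successful* if no band overflows, and call the current value of $j$ its *stage*.

**Lemma A.4.** Algorithm 1 has at most $(J+1)(1+\min\{K,2L\})$ rounds. With probability at least $1-\delta$, the following hold throughout.

(i) Band $0$ never overflows. Each lowering of $c_i$ decreases $\mu(H<c_i)$ by at least $2^{-i}$.

(ii) At stage $j$ we have $W\ge\frac12\min\{1/V,2^{j+1}\}$.

(iii) In a successful round, $\mu((1-u)W1_{W=2^i})\le16$ for every $i$. Consequently $\mathbb E[\zeta\wedge L]\le32(J+1)$ and $\mathcal D_W(u)\le32(J+1)/L$.

*Proof.* There are at most $J+1$ successful rounds. Each lowering moves a threshold to a strictly smaller value of $H$, so there are at most $J\min\{K,2L\}$ lowerings. At most one further round ends the algorithm. This proves the count.

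Write $v(y)=\mu(H\le y)$ and $v_-(y)=\mu(H<y)$. For $0\le k\le2^i$, let
$$S_{i,k}=\{x: v_-(H(x))\ge k2^{-i},\ v(H(x))\le(k+2)2^{-i}\}.$$
Represent the law of $H$ as the quantile transform of a uniform variable. That variable lies between $v_-(H)$ and $v(H)$, so $\mu(S_{i,k})\le2^{1-i}$. Any set $\{a\le H\le b\}$ of measure less than $2^{-i}$ lies in $S_{i,k}$ for $k=\lfloor2^iv_-(a)\rfloor$.

Condition on the past at the start of a round, and imagine all $N$ excursions being run without interruption. Each contributes between $0$ and $L$ visits to any set. Consider two kinds of bad event.

- Some $S_{i,k}\cap\{W=2^i\}$ receives at least $8N$ visits. By (A.4), its mean is at most $4N$.
- Some band with mean above $32N$ receives fewer than $16N$ visits.

The multiplicative Chernoff bounds give probability at most $e^{-N/L}$ for each event. There are at most $2^{J+2}$ events per round. By the choice of $N$, none occurs in any round, with probability at least $1-\delta$. Assume this from now on.

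Since $S_{0,0}=\Omega$, band $0$ does not overflow. Suppose $c_i$ is lowered from $c$ to $c'$. There are intervals $[a,c']$ and $[c',b]$, with $b<c$, that each contain at least $8N$ recorded energies. Both must have measure at least $2^{-i}$. The second interval proves (i).

The first interval shows that $\mu(H\le c_i)\ge2^{-i}$ is preserved by lowering. A new threshold inherits this inequality from its predecessor. Therefore $V(x)<2^{-i}$ implies $H(x)<c_i$, and so $W(x)\ge2^i$, for every $i\le j$. This proves (ii).

Finally, (iii) follows from (A.4) and the absence of bad events of the second kind. ∎

The algorithm may stop before stage $J$, in which case $\widehat W$ need not dominate the rank landscape. The next lemma shows that this happens only when the remaining region is almost disconnected from $\mu$ in the rank landscape itself.

**Lemma A.5.** On the event of Lemma A.4, let $u$ be the function of Lemma A.3 for $\widehat W$. There is a function $\bar u$ with $u\le\bar u\le1$ such that
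$$\bar u=1\ \text{ on }\{W_*>2\widehat W\},\qquad \mathcal D_*(\bar u)\le\frac{256(J+1)}L .$$

*Proof.* The first round is successful, so $\widehat W$ comes from a successful round. Put $\alpha=32(J+1)/L$. If the algorithm completes stage $J$, then $W_*\le2\widehat W$, and $\bar u=u$ satisfies $\mathcal D_*(\bar u)\le2\alpha$.

Otherwise some threshold $c_{j+1}$ was lowered $2L$ times. Let $W'$ and $u'$ belong to the successful round of stage $j$, at which this threshold was created. Let $B=\{H<c_j\}=\{W'=2^j\}$, with $c_j$ as it stood in that round. Lemma A.4(i) gives
$$1\ge\mu(B)\ge L2^{-j}.$$
For $x\notin B$ we have $V(x)\ge\mu(B)$. Both $W'$ and $\widehat W$ come from stages at least $j$, so Lemma A.4(ii) gives
$$W_*(x)\le\min\{2^j/L,\ 2W'(x),\ 2\widehat W(x)\}\qquad(x\notin B).\tag{A.5}$$

Set $b=(1-u')1_B$ and $\bar u=\max\{u,u'+b\}$. Then $\bar u=1$ on $B$, which contains $\{W_*>2\widehat W\}$. By Lemma A.4(iii),
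$$\mu(b^2)\le16\cdot2^{-j}\le16/L .$$

Pairs of points that both lie in $B$ contribute nothing to $\mathcal E_{W_*}(\bar u)$. For any other pair, the point of higher energy lies outside $B$. This point attains the minimum in each Dirichlet form, so (A.5) applies. Moreover,
$$(\bar u(x)-\bar u(y))^2\le(u(x)-u(y))^2+2(u'(x)-u'(y))^2+2b(x)^2+2b(y)^2 .$$
Integrating gives
$$\mathcal E_{W_*}(\bar u)\le2\mathcal E_{\widehat W}(u)+4\mathcal E_{W'}(u')+\frac{2^{j+1}}L\mu(b^2).$$
Also $\mu(\bar u^2)\le\mu(u^2)+2\mu(u'^2)+2\mu(b^2)$. Adding the two bounds yields
$$\mathcal D_*(\bar u)\le6\alpha+\frac{64}L\le\frac{256(J+1)}L.\qquad∎$$

*Proof of Theorem 3.2.* A round records at most $16N(J+1)$ states. Lemma A.4 therefore gives the evaluation count and the bound on the mean excursion length.

Work on the event of Lemma A.4 and condition on $\widehat W$. By (3.2) and Lemma A.5,
$$\nu(\bar u)\le\eta+16\sqrt{(J+1)\mathcal R_\eta(\nu)/L}.$$
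Let $S=\hat\mu(wf)$ and $S'=\hat\mu(wf1_{W_*\le2\widehat W})\le S$. By (A.4),
$$\mathbb ES=\nu((1-u)f)\le\nu(f),\qquad \mathbb ES'\ge\nu(f)-\nu(\bar u).$$
Since $w\le W_*$, the variable $S'$ is an average of $n$ independent variables in $[0,L]$, each of mean at most one. Thus $\operatorname{Var}S'\le L/n$, and
$$\mathbb E|S-\nu(f)|\le2\,\mathbb E(\nu(f)-S)_+\le2\,\mathbb E(\nu(f)-S')_+\le2\nu(\bar u)+\sqrt{L/n}\le\Delta .$$
Finally,
$$\Big|\frac{\hat\mu(wf)}{\hat\mu(w)}-\nu(f)\Big|\le|\hat\mu(w)-1|+|\hat\mu(wf)-\nu(f)| .$$
Taking expectations with $f$ an indicator proves the total variation bound. ∎

### A.4 Proofs of the resistance bounds

*Proof of Proposition 3.3.* (a) By Lemmas A.1 and A.2, followed by Cauchy–Schwarz,
$$\nu(u)\le\mu(u)+\sqrt{\mathcal I\,\big(\mathcal E_{W_*}(u)+\operatorname{Var}_\mu(u)\big)}\le\sqrt{(1+\mathcal I)\,\mathcal D_*(u)} .$$

(b) We have $\rho_t(u)-\rho_{t-1}(u)=-\langle h_t,(I-P_{w_t}^{k_t})u\rangle_{w_t}$. Split $h_t=\min\{h_t,R\}+(h_t-R)_+$.

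The first part has variance at most $R$, so by Lemma A.1 it contributes at most $\sqrt{Rk_t\mathcal D_*(u)}$. Since $0\le u\le1$, the second contributes at most $\pi_{w_t}((h_t-R)_+)$. Summing over $t$ and using $\mu(u)\le\sqrt{\mathcal D_*(u)}$ gives
$$\nu(u)\le\eta+\Big(1+\sum_t\sqrt{k_t}\Big)\sqrt{R\,\mathcal D_*(u)}\le\eta+\sqrt{R(T+1)\kappa\,\mathcal D_*(u)} .\qquad∎$$

*Proof of Corollary 3.4.* Let $w\mu\in\mathcal M_\beta$, so that $\ln w$ is $\beta\ell$-Lipschitz. On the cube of side $s$ centered at a maximizer, $w\ge e^{-1/2}\max w$. Hence $w\le e^{1/2}s^{-d}\le2^J$, and $w$ is a landscape.

Let $q$ and $q_1$ be the centered Gaussian densities on $\mathbb R^d$ with covariances $s^2I$ and $s_1^2I$, where $s_1^2=s^2/(1+1/d)$. Then
$$q_1(z)\le e^{1/2}e^{-(\beta\ell|z|)^2/2}q(z).$$
Since $t-t^2/2\le1/2$, it follows that
$$w(x)q_1(z)\le e\min\{w(x),w(x+z)\}\,q(z).$$

For $u:\Omega\to[0,1]$, put $g=u*q_1$. By Cauchy–Schwarz, both $|g(x)-u(x)|^2$ and $s_1^2|\nabla g(x)|^2$ are at most $\int(u(x+z)-u(x))^2q_1(z)\,dz$. Hence, for every $\pi\in\mathcal M_\beta$,
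$$\|g-u\|_{L^2(\pi)}^2\le2e\,\mathcal D_*(u),\qquad\|\nabla g\|_{L^2(\pi)}^2\le4e\,s^{-2}\mathcal D_*(u).\tag{A.6}$$

We claim that in both cases
$$\pi_\beta(g)-\mu(g)\le\mathcal L\sup_{\pi\in\mathcal M_\beta}\|\nabla g\|_{L^2(\pi)}.$$
In case (a), take two points $\pi,\pi'$ of the curve at Wasserstein distance $r$. Taylor expansion along an optimal coupling gives
$$|\pi'(g)-\pi(g)|\le r\|\nabla g\|_{L^2(\pi)}+\tfrac12r^2\|\nabla^2g\|_\infty .$$
Sum this over increasingly fine partitions. In case (b), both $|\pi_\beta(g)-\pi(g)|$ and $|\mu(g)-\pi(g)|$ are at most $\sqrt{R\operatorname{Var}_\pi(g)}$, and the Poincaré inequality applies.

Since $\mu(g)=\mu(u)$, the claim and (A.6) give
$$\pi_\beta(u)\le\big(1+\sqrt{2e}+2\sqrt e\,\mathcal L/s\big)\sqrt{\mathcal D_*(u)}\le4(1+\mathcal L/s)\sqrt{\mathcal D_*(u)} .\qquad∎$$

### A.5 Proof of Proposition 3.5

**(a)** Let $\Omega=\{0,\dots,J\}\times\{\pm1\}$. Let $H$ be the first coordinate, with $\mu(H\le k)=2^{k-J}$, and let the sign $f$ be uniform and independent of $H$. The proposal redraws the sign.

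Given $W$, some level $B=\{H=k\}$ has $\mu(W1_B)\le\mu(W)/(J+1)$. Choose $w$ constant on $\{H\le k\}$ and so small elsewhere that $\nu(B)\ge1/3$. The chain $P_w$ produces independent signs, so its inefficiency is $1$.

The kernel $\bar P_W$ is positive semidefinite, so its asymptotic variance is at least the variance under independent sampling. By Cauchy–Schwarz, that variance is
$$\mu(W)\,\mu(w^2/W)\ge\frac{\mu(W)\,\nu(B)^2}{\mu(W1_B)}\ge\frac{J+1}9 .$$

**(b)** Let $\Omega=\{0,\dots,2m\}$ and $H(i)=i$. Take $\mu(i)\propto2^i$ for $i\le m$ and $\mu(i)\propto2^m4^{i-m}$ for $i\ge m$. Let $Q$ be the reversible nearest-neighbor kernel with $Q(i,i+1)=1/4$. It is lazy.

Since $V(i)\le2\mu(i)\le8\mu(i-1)$,
$$\mathcal E_{W_*}(g)\ge\frac1{32}\sum_i(g(i)-g(i-1))^2 .$$
Hence $(\nu(g)-\mu(g))^2\le64m\,\mathcal E_{W_*}(g)$, and (A.3) gives $\mathcal I_*=O(m^2)$.

If $\phi$ is concave, then $w(m)^2\le w(0)w(2m)\le1/(\mu(0)\mu(2m))$. Thus $w(m)\mu(m)\le2^{-m/2}$. For $g=1_{\{i<m\}}$, this gives $\mathcal E_w(g)\le2^{-m/2}$. Also $\operatorname{Var}_\mu(g)\le\mu(g)\le4^{-m}$.

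At $\beta=\ln16$ we have $\pi_\beta(0)\ge3/4$, so $\pi_\beta(g)-\mu(g)\ge1/2$. Lemma A.2 now gives $\mathcal I\ge2^{m/2}/4$.

**(c)** Take a binary tree of depth $m$, and give its vertices of depth $i$ the energy $-5i$. Subdivide each edge into three. Below a vertex of depth $i$, the two new vertices have the following energies, in order:

- $-5i-1$ and $-5i-4$ on the way to child $0$;
- $-5i-2$ and $-5i-3$ on the way to child $1$.

For a small $q>0$, let $\mu(x)\propto q^{\operatorname{dist}(x,\mathrm{root})}$. In the subdivided tree, $Q$ moves to the parent with probability $1/6$, moves to each child with probability $q/6$, and otherwise stays. It is lazy and $\mu$-reversible. The root has mass $1-O(q)$, and $\log_2(1/\min\mu)=O(m\ln(1/q))$.

For a leaf $z\in\{0,1\}^m$, obtain $H_z$ by lowering the energy of $z$ by one. Choose $\beta$ so large that the Gibbs measure gives $z$ mass at least $1-\epsilon/2$. If $z$ is uniform, an algorithm making $n$ evaluations outputs $z$ with probability at most $(n+1)2^{-m}$. Accuracy $1/4$ requires this probability to be at least $1/2$, which proves the lower bound.

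Now let $\phi$ be a step function with jumps at $-5i+\frac12$ for $1\le i\le m$. For each $0\le i<m$, add a jump at $-5i-\frac72$ if $z_{i+1}=0$, and at $-5i-\frac32$ if $z_{i+1}=1$. In the limit of infinite jumps, the Metropolis chain follows $Q$ but never crosses a jump upwards.

Start the chain at the ancestor of $z$ of depth $i$. If $z_{i+1}=0$, the first jump is crossed at distance $2$ on the correct branch and at distance $3$ on the other. If $z_{i+1}=1$, these distances are $1$ and $2$. Edge conductances fall by a factor $q$ with each unit of distance. The wrong crossing therefore has probability $O(q)$, and the mean time to cross is $O(q^{-2})$.

After a correct crossing, the chain is confined to a path of at most two vertices. Its only exit is the next ancestor of $z$, which it reaches in mean time $O(q^{-2})$. The leaf $z$ is absorbing.

Take $q$ to be a small multiple of $\epsilon/m$. After $O(mq^{-2}/\epsilon)$ steps from $\mu$, the chain is at $z$ with probability at least $1-\epsilon/3$. For sufficiently large finite jumps, this probability is at least $1-\epsilon/2$. The law of the chain is then within $\epsilon$ of the target. ∎

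## Appendix B. Table of notations

| Notation | Description |
|---|---|
| $\mu$, $Q$ | reference measure and proposal kernel |
| $w$, $\pi_w$ | a landscape and the measure $w\mu$ |
| $2^J$ | upper bound on landscapes |
| $V$, $W_*$ | sublevel volume and rank landscape, (1.2) |
| $P_W$, $\bar P_W$ | Metropolis kernel, without and with restarts |
| $\mathcal E_W$, $\mathcal D_W$ | Dirichlet form, and $\mathcal E_W(u)+\mu(u^2)$ |
| $\mathcal I$, $\mathcal I_*$ | inefficiency of a competitor and of the rank chain |
| $\mathcal R_\eta(\nu)$ | resistance, (3.2) |
| $L$, $N$ | excursion cutoff and number of excursions per round |
| $c_i$, $\widehat W$ | learned thresholds and learned weight |
| $K$ | number of values of $H$, possibly infinite |
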